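\documentclass{amsart}
\usepackage{amssymb,amsmath,bm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{probP}{Problem $\mathcal P$}
\newtheorem*{probC}{Problem $\mathscr C_\beta$}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Oa}{\Omega^{(\alpha)}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\begin{document}

\title[Limit interface and contact line energy]{The Limit of the Optimal Interface Method: Selection of the Interface and an Energy on the Contact Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Optimal Interface Method of Liu and Piersanti, two linearly elastic bodies are kept apart by a virtual surface whose bending energy is weighted by a parameter $\beta>0$. We ask which surface the method selects as $\beta\to0$, and whether the edge of the contact set can be read from the optimal surfaces. We consider contact in the interior of two smooth faces.

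We first show that the optimal interfaces converge strongly in $H^2$ to the least bent surface separating the deformed bodies, although the deformed faces themselves need not be of class $H^2$. This holds for any contact set if the faces are horizontal, and for curved faces if the contact is regular in the sense of Hertz's solution.

For regular contact, we then prove that the minimal cost contains a term of order $\beta^{4/3}$. It is an explicit integral, along the contact line, of the squared jump of curvature of the limit interface. We deduce that the states converge at the rate $\beta^{2/3}$, with an explicit constant, and that two optimal interfaces suffice to locate the contact line asymptotically.

Finally, for horizontal faces, we show that an arbitrarily small smooth change of the loads makes the contact regular and the rate exact.

\smallskip
\noindent\textbf{MSC 2020.} 49J40, 49J45, 35B25, 35R35, 74M15.
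\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The theory of two elastic bodies pressed against each other goes back to Hertz~\cite{Her82} (see also~\cite{Joh85}). Since the work of Fichera~\cite{Fic64} on Signorini's problem, frictionless contact has been described by variational inequalities. The regularity of their solutions was studied by Kinderlehrer~\cite{Kin81}, Schumann~\cite{Sch89} and Andersson~\cite{And16}. Building on~\cite{Sch89}, R\"uland \& Shi~\cite{RS} reduced the case of a flat face to the obstacle problem for the half-Laplacian, whose free boundary is well understood~\cite{CSS08,CC,KRS}. At a regular point of the contact line, the pressure vanishes like the power $1/2$ of the distance to this line, and the gap opens like the power $3/2$.

Liu \& Piersanti~\cite{LP} recently proposed to decouple the bodies by inserting between them the graph of a function $\psi\in H^2_0(\kappa)$, where $\overline\kappa\times[-a,a]$ is a cylinder containing both. Each body must stay on its own side, and one minimises the elastic energy $E$ plus $a\beta\|\Delta\psi\|_{L^2(\kappa)}^2$. In mechanical terms, a plate of bending stiffness $2a\beta$ is squeezed without friction between the bodies. They show by $\Gamma$-convergence that the optimal states $\bm u_\beta$ tend weakly to the solution $\bm u$ of the contact problem. They give no rate, and they discuss the optimal interfaces $\psi_\beta$ only on the coincidence set.

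The question addressed here is the following: \emph{what becomes of the interfaces $\psi_\beta$ as $\beta\to0$, and do they show where contact ends?} It is not even clear that their bending energy stays bounded, because the power $3/2$ of the distance to a curve just fails to belong to $H^2$.

\subsection*{Novelties and main results}
We work in the three-dimensional model of~\cite{LP}. We assume that the deformed heights are continuous, that contact occurs inside smooth faces, and that vertical fibres are not reversed there. These are hypotheses (H1)--(H3) below. Set $\eps:=(2a\beta)^{1/3}$.

\begin{itemize}
\item[$(1)$] The \textbf{first main result} (Theorem~\ref{th:selection}) identifies the limit interface. The singularities of the two deformed faces cancel in a suitable weighted mean. Hence some $H^2$ surface separates the deformed bodies, and $\psi_\beta$ converges strongly in $H^2$ to the one, $\psi_0$, of least bending energy. For horizontal faces, and for certain pairs of curved faces, nothing is required of the shape of the coincidence set.

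\item[$(2)$] The \textbf{second main result} (Theorem~\ref{th:main}) concerns regular contact between arbitrary smooth faces. It also uses a H\"older condition (H4) at any remote points where $\psi_0$ touches a body. We show that $\Delta\psi_0$ has a smooth jump $M$ across the contact line $\Sigma$, and that
\[
\min\mathcal J_\beta=E(\bm u)+\frac{\eps^3}2\|\Delta\psi_0\|^2_{L^2(\kappa)}-\frac{\eps^4}{\sqrt3}\int_\Sigma\frac{M^2}{k^{1/3}}\dd s+o(\eps^4).
\]
Here $\mathcal J_\beta$ is the cost and $k$ is an explicit stiffness, equal to $\frac{\mu_1}{1-\nu_1}+\frac{\mu_2}{1-\nu_2}$ for horizontal faces. The error in the states is of order $\beta^{2/3}$ in $H^1$, and the error in the interfaces is of order $\beta^{1/6}$ in $H^2$. We compute both constants. Moreover, $\beta^{-1/3}|\Delta\psi_{8\beta}-\Delta\psi_\beta|^2$ converges to a measure carried by $\Sigma$.

\item[$(3)$] The \textbf{third main result} (Theorem~\ref{th:dense}) shows that, for horizontal faces, this is the behaviour for a dense set of loads. After an arbitrarily small $\mathcal C^\infty$ perturbation, the contact is regular and $M$ has finitely many zeros. The rates are then exact, and the support of the limit measure is all of $\Sigma$.
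\end{itemize}

Several ingredients have classical antecedents. For two half-spaces, the cancellation in $(1)$ is already present in Hertz's solution. Once a separating $H^2$ surface is available, the convergence of $\psi_\beta$ is Tikhonov's selection principle (cf.~\cite{Att96}). Formula $(2)$ is an asymptotic development of minimal values in the spirit of~\cite{AB93}. The length $\eps k^{-1/3}$ is that of Biot's beam on an elastic half-space~\cite{Bio37}. Our cell problem describes a semi-infinite plate on such a foundation, a configuration treated with the Wiener--Hopf method by Popov~\cite{Pop61}. We use weighted positivity of $\Delta^2$ in the manner of Maz'ya (cf.~\cite{MM09}).

The closest rigorous result that we know of is due to Miura~\cite{Miu16}. He derives an energy at the contact points by perturbing a one-dimensional \emph{adhesive} obstacle problem by bending. Here there is no adhesion, the bodies are three-dimensional, and the line energy is negative. To our knowledge, the limit interface, the line energy and the exact rate are new.

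\subsection*{Structure of the paper}
Section~\ref{sec:prelim} fixes the setting. The limit interface is constructed in Section~\ref{sec:selection}, and its behaviour at the contact line is described in Section~\ref{sec:structure}. Section~\ref{sec:cell} solves the cell problem. The expansion is proved in Section~\ref{sec:main}, and the density result in Section~\ref{sec:dense}.

\section{Geometrical and Analytical Preliminaries}\label{sec:prelim}

The index $\alpha$ takes the values $1,2$. We write $x=(\xi,x_3)\in\R^2\times\R$ and $\pi_\kappa(x):=\xi$. Functions of $\xi$ are also viewed as functions of $x$, and a point $x$ lies \emph{over} a set $A\subset\R^2$ if $\xi\in A$. The letters $c,C$ denote positive constants independent of $\beta$. Cut-off functions are smooth, with values in $[0,1]$.

We adopt the geometry of~\cite{LP}. The sets $\kappa\subset\R^2$ and $\Oa\subset\R^3$ are bounded Lipschitz domains, with $\overline{\Omega^{(1)}}\subset\{x_3>0\}$ and $\overline{\Omega^{(2)}}\subset\{x_3<0\}$. Each $\overline\Oa$ is the region between two continuous graphs over the compact set $P_\alpha:=\pi_\kappa(\overline\Oa)\subset\kappa$. Let $h_1$ be the lower graph of $\Omega^{(1)}$, let $h_2$ be the upper graph of $\Omega^{(2)}$, and let $\omega:=\pi_\kappa(\Omega^{(1)})\cap\pi_\kappa(\Omega^{(2)})$. The clamped part $\Gamma_0^{(\alpha)}$ is taken to be the closure of a non-empty relatively open subset of $\partial\Oa$, and its projection does not meet $\overline\omega$.

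Let $\bm V^{(\alpha)}$ be the space of fields in $\bm H^1(\Oa)$ that vanish on $\Gamma_0^{(\alpha)}$, and let $\bm V:=\bm V^{(1)}\times\bm V^{(2)}$. The Lam\'e constants are $\lambda_\alpha\ge0$ and $\mu_\alpha>0$, and $\nu_\alpha:=\lambda_\alpha/(2\lambda_\alpha+2\mu_\alpha)$ is the Poisson ratio. With $\bm e(\cdot)$ the linearised strain, set
\[
\mathcal A_\alpha(\bm v,\bm w):=\int_{\Oa}\big(\lambda_\alpha\operatorname{div}\bm v\operatorname{div}\bm w+2\mu_\alpha\bm e(\bm v):\bm e(\bm w)\big)\dd x .
\]
On $\bm V$, let $\mathcal A:=\mathcal A_1+\mathcal A_2$ and $\|\bm v\|_E^2:=\mathcal A(\bm v,\bm v)$. By Korn's inequality, this norm is equivalent to that of $\bm H^1$. Given loads $\bm f^{(\alpha)}\in\bm L^2(\Oa)$, the elastic energy is
\[
E(\bm v):=\tfrac12\|\bm v\|_E^2-(\bm f,\bm v),\qquad(\bm f,\bm v):=\sum_\alpha\int_{\Oa}\bm f^{(\alpha)}\cdot\bm v^{(\alpha)}\dd x .
\]

\begin{probP}
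Minimise $E$ over the set $\vec{\bm U}$ of those $\bm v\in\bm V$ for which $t_1+v_3^{(1)}(\xi,t_1)\ge t_2+v_3^{(2)}(\xi,t_2)$ for a.a.\ $(\xi,t_1,t_2)$ with $(\xi,t_\alpha)\in\Oa$.\hfill$\blacksquare$
\end{probP}

\begin{probC}
With $\eps:=(2a\beta)^{1/3}$, minimise
\[
\mathcal J_\beta(\bm v,\psi):=E(\bm v)+\frac{\eps^3}2\|\Delta\psi\|_{L^2(\kappa)}^2
\]
over the pairs $(\bm v,\psi)\in\bm V\times H_0^2(\kappa)$ such that $x_3+v_3^{(1)}\ge\psi$ a.e.\ in $\Omega^{(1)}$ and $x_3+v_3^{(2)}\le\psi$ a.e.\ in $\Omega^{(2)}$. Such pairs are called \emph{admissible}.\hfill$\blacksquare$
\end{probC}

This is the control problem of~\cite{LP}, written jointly in the state and the control. The condition imposed there on $\psi$ along $\Gamma_0^{(\alpha)}$ follows by taking traces. Both problems are strictly convex and coercive. We denote their solutions by $\bm u$ and $(\bm u_\beta,\psi_\beta)$.

The deformed heights are $y_\alpha:=x_3+u_3^{(\alpha)}$. Their envelopes, taken along the closed vertical fibres of the bodies, are
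\[
Y_1(\xi):=\min_{x_3}y_1(\xi,x_3)\quad(\xi\in P_1),\qquad Y_2(\xi):=\max_{x_3}y_2(\xi,x_3)\quad(\xi\in P_2).
\]
The following hypotheses are in force throughout the paper.
\begin{itemize}
\item[(H1)] Each $y_\alpha$ is continuous on $\overline\Oa$. The coincidence set $\Lambda:=\{\xi\in P_1\cap P_2;\ Y_1(\xi)\le Y_2(\xi)\}$ is contained in an open set $O\subset\subset\omega$.
\item[(H2)] We have $h_\alpha\in\mathcal C^\infty(O)$, and $\bm f^{(\alpha)}$ is smooth up to the boundary near the \emph{face} $\{(\xi,h_\alpha(\xi));\xi\in O\}$.
\item[(H3)] We have $\partial_3y_\alpha\ge c>0$ a.e.\ over $O$.
\end{itemize}
Since $\partial_3y_\alpha=1+e_{33}(\bm u^{(\alpha)})$, hypothesis (H3) holds whenever the strains over $O$ are bounded by a constant less than one. Define the vertical traces on $O$ by
\[
\gamma_\alpha\bm v(\xi):=v_3^{(\alpha)}(\xi,h_\alpha(\xi)),\qquad\gamma\bm v:=\gamma_1\bm v-\gamma_2\bm v .
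\]
The envelopes are continuous, and $Y_\alpha=h_\alpha+\gamma_\alpha\bm u$ in $O$ by (H3). The \emph{gap} $g:=Y_1-Y_2$ is non-negative and vanishes exactly on the compact set $\Lambda$.

For $q\in H^{-1/2}(\R^2)$ with compact support in $O$, let $\bm w_\alpha[q]\in\bm V^{(\alpha)}$ solve $\mathcal A_\alpha(\bm w_\alpha[q],\bm v)=\langle q,\gamma_\alpha\bm v\rangle$ for all $\bm v\in\bm V^{(\alpha)}$. The \emph{compliance operators} are $G_\alpha q:=\gamma_\alpha\bm w_\alpha[q]$ and $G:=G_1+G_2$. Since traces can be lifted, every $q$ supported in a fixed compact subset of $O$ satisfies
\begin{equation}\label{eq:coercive}
\langle G_\alpha q,q\rangle=\mathcal A_\alpha(\bm w_\alpha[q],\bm w_\alpha[q])\ge c\|q\|_{H^{-1/2}}^2 .
\end{equation}
Below, an \emph{operator of order $j$} is a classical pseudodifferential operator of order $j$.

\begin{lemma}\label{lem:symbol}
The operator $G_\alpha$ has order $-1$ on $O$. Its principal symbol is $1/(k_\alpha(\xi,\zeta)|\zeta|)$, where
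\begin{equation}\label{eq:k}
k_\alpha(\xi,\zeta):=\frac{\mu_\alpha(1+\ell_\alpha^2)^{3/2}}{1-\nu_\alpha+\ell_\alpha^2},\qquad\ell_\alpha:=\frac{\zeta^\perp\cdot\nabla h_\alpha(\xi)}{|\zeta|}.
\end{equation}
If $h_\alpha$ is constant, then $G_\alpha-k_\alpha^{-1}(-\Delta)^{-1/2}$ has a smooth kernel on $O\times O$.
\end{lemma}

\begin{proof}
For a smooth body, the map from surface tractions to surface displacements, modulo rigid motions, has order $-1$, and its principal symbol is that of the tangent half-space (cf.~\cite{HW08}). By local elliptic regularity, two bodies that share a piece of boundary give maps whose difference has a smooth kernel there. It thus suffices to compute the symbol. We omit the index $\alpha$.

Take the Fourier transform of the Boussinesq--Cerruti formulae (Chapter~3 in~\cite{Joh85}). At a tangent wave vector $\bm\zeta$, the half-space symbol is a Hermitian matrix with real part
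\[
\frac{(1-\nu)\mathrm{Id}+\nu\,\bm t\otimes\bm t}{\mu|\bm\zeta|},
\]
where $\bm t$ is a unit tangent vector orthogonal to $\bm\zeta$. Let $J:=(1+|\nabla h|^2)^{1/2}$. The covector $\zeta$ corresponds to $|\bm\zeta|=|\zeta|(1+\ell^2)^{1/2}/J$ and $(\bm t\cdot\bm e_3)^2=\ell^2/(1+\ell^2)$. The traction per unit area is $q\bm e_3/J$. Taking the $(3,3)$ entry gives~\eqref{eq:k}.
\end{proof}

We shall also use the following regularity theorem of Vishik and Eskin (cf.~\cite{Esk81}).

\begin{theorem}\label{th:VE}
Let $D\subset\R^2$ be a bounded open set with smooth boundary, and let $G$ be an operator of order $-1$ near $\overline D$ with positive principal symbol. Let $q\in H^{-1/2}(\R^2)$ be supported in $\overline D$. If $Gq|_D\in H^{t+1}(D)$ for some $t\in(-\frac12,0)$, then $q\in H^t(\R^2)$.\qed
\end{theorem}

\section{Selection of the Limit Interface}\label{sec:selection}

We begin with the contact pressure. Its regularity is obtained by difference quotients, as in~\cite{Kin81}. For a vector field $X\in\mathcal D(O;\R^2)$, let $T_t$ denote composition with the flow of $X$ at time $t$. Since $[X,G]$ has order $-1$, every $q\in H^{-1/2}$ with compact support in $O$ satisfies
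\begin{equation}\label{eq:comm}
[T_t,G]q=O(|t|)\quad\text{in }H^{1/2}_{\rm loc}(O).
\end{equation}

\begin{lemma}\label{lem:pressure}
There exists $p\in H^{1/2}(\R^2)$, non-negative and supported in $\Lambda$, such that
\begin{equation}\label{eq:equil}
\mathcal A(\bm u,\bm v)-(\bm f,\bm v)=\int p\,\gamma\bm v\dd\xi\quad\text{for all }\bm v\in\bm V .
\end{equation}
Moreover, $Y_1=\varphi_1+G_1p$ and $Y_2=\varphi_2-G_2p$ in $O$, with $\varphi_\alpha\in\mathcal C^\infty(O)$.
\end{lemma}

\begin{proof}
Consider the fields $\bm v\in\bm V$ that are bounded, and Lipschitz over a neighbourhood of $\Lambda$. They are dense in $\bm V$, by smoothing over $O$ and truncating elsewhere. If such a field has $\gamma\bm v\ge0$ near $\Lambda$, then $\bm u+t\bm v\in\vec{\bm U}$ for small $t>0$. This follows from (H3) near $\Lambda$, and from the positivity of the gap elsewhere. Hence the left-hand side of~\eqref{eq:equil} is non-negative for these fields. It therefore depends only on the values of $\gamma\bm v$ near $\Lambda$, and is given by a non-negative measure $p$ on $\Lambda$. Lifting traces shows that $p\in H^{-1/2}$, and~\eqref{eq:equil} follows by density. The formulae for $Y_\alpha$ follow by linearity. Here $\varphi_\alpha-h_\alpha$ is the vertical trace of the unconstrained displacement, which is smooth by (H2).

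Both $p$ and $g$ are non-negative, and $\langle p,g\rangle=\langle T_tp,T_tg\rangle=0$. Hence $\langle T_tp-p,T_tg-g\rangle\le0$. By~\eqref{eq:comm}, we have $T_tg-g=G(T_tp-p)+O(|t|)$ in $H^{1/2}_{\rm loc}(O)$. Then~\eqref{eq:coercive} gives $\|T_tp-p\|_{H^{-1/2}}\le C|t|$. As $X$ is arbitrary, $p\in H^{1/2}$.
\end{proof}

We call the faces \emph{matched} if $k_1/k_2$ does not depend on $\zeta$. This is the case for horizontal faces and arbitrary materials. It is also the case if $\nu_1=\nu_2$ and $\nabla h_1=\pm\nabla h_2$.

We call the contact \emph{regular} if the following two conditions hold.
\begin{itemize}
\item[(R1)] $\Lambda=\overline D$, where $D$ is a non-empty open set with smooth boundary $\Sigma$.
\item[(R2)] Let $d$ be the signed distance to $\Sigma$, positive in $D$. Then $p\ge c\,d^{1/2}$ a.e.\ in $D$, and $g\ge c|d|^{3/2}$ for small $d<0$.
\end{itemize}
Under (R1), we use coordinates $(s,d)$ near $\Sigma$, where $s$ is the arc length of the nearest point of $\Sigma$. The outer unit normal to $D$ is $n=-\nabla d$.

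Given a smooth function $\theta:O\to(0,1)$, define the \emph{mean surface}
\[
\psi^\star:=\theta Y_1+(1-\theta)Y_2,\qquad\text{so that}\qquad Y_1-\psi^\star=(1-\theta)g,\quad\psi^\star-Y_2=\theta g .
\]

\begin{lemma}\label{lem:mean}
\begin{itemize}
\item[$(a)$] If the faces are matched, then $\theta$ can be chosen so that $\psi^\star\in H^{5/2}_{\rm loc}(O)$.
\item[$(b)$] If \textup{(R1)} holds, then $\theta$ can be chosen so that $\psi^\star$ is smooth in $O\setminus\Sigma$ and $\partial_s^j\psi^\star\in H^{11/4}$ near $\Sigma$ for every $j\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Up to a smooth function, $\psi^\star=Bp$, where $B:=\theta G_1-(1-\theta)G_2$. In case $(a)$, take $\theta:=k_1/(k_1+k_2)$. The principal symbol of $B$ then vanishes, so $B$ has order $-2$, and Lemma~\ref{lem:pressure} concludes.

We prove $(b)$ in three steps. Note that $Gp=\varphi_2-\varphi_1$ in $D$. Thus $Gp|_D$ is smooth up to $\Sigma$ and, by ellipticity, $p$ is smooth away from $\Sigma$.

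$(i)$ \emph{We have $p\in H^{7/8}$.} Each derivative $\partial_ip\in H^{-1/2}$ is supported in $\overline D$, and $G\partial_ip=\partial_iGp+[G,\partial_i]p$ belongs to $H^{3/2}(D)$. Apply Theorem~\ref{th:VE} with $t=-1/8$.

$(ii)$ \emph{We have $\partial_s^jp\in H^{3/4}$ near $\Sigma$ for every $j$.} Let $X:=\chi(d)\partial_s$, where $\chi$ is a cut-off equal to one near $0$. Its flow preserves $D$. Suppose that $X^ip\in H^{-1/2}$ for all $i\le j$, and set $q:=X^jp$ and $F:=Gq|_D$. Commuting $G$ with $X$, we write $XF$ as $X^{j+1}Gp$ plus operators of order $-1$ applied to $X^ip$, $i\le j$. Thus $XF\in H^{1/2}(D)$, and
\[
G(T_tq-q)=T_tF-F-[T_t,G]q=O(|t|)\quad\text{in }H^{1/2}(D).
\]
Pair this identity with $T_tq-q$, which is supported in $\overline D$, and use~\eqref{eq:coercive}. We obtain $X^{j+1}p\in H^{-1/2}$. By induction, this holds for all $j$. The claim follows from $(i)$ and H\"older's inequality in the Fourier variables dual to $(s,d)$.

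$(iii)$ \emph{Cancellation in the normal direction.} Near $\Sigma$, let $\theta$ be the value of $k_1/(k_1+k_2)$ at $(\xi,\nabla d(\xi))$, and extend $\theta$ smoothly to $O$. The principal symbol of $B$ is even, and near $\Sigma$ it vanishes at $\zeta=\pm\nabla d$. It is therefore divisible by the symbol of $\partial_s$. Near $\Sigma$ we thus have $B=B_1X+B_0$, with $B_0$ and $B_1$ of order $-2$. The conclusion follows from $(ii)$ after commuting powers of $X$ with $B_0$ and $B_1$.
\end{proof}

\begin{remark}
If the contact is regular, then $g/d^2$ is not square integrable near $\Sigma$. Since $g=0$ in $D$, Hardy's inequality shows that $g\notin H^2_{\rm loc}(O)$. By Lemma~\ref{lem:mean}, neither $Y_1$ nor $Y_2$ belongs to $H^2_{\rm loc}(O)$.\hfill$\blacksquare$
\end{remark}

The interfaces that separate the solution of Problem $\mathcal P$ form the closed convex set
\[
\mathcal S:=\{\psi\in H_0^2(\kappa);\ \psi\le Y_1\text{ on }P_1,\ \psi\ge Y_2\text{ on }P_2\}.
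\]

\begin{theorem}\label{th:selection}
Assume that the faces are matched, or that \textup{(R1)} holds. Then $\mathcal S\ne\emptyset$. Let $\psi_0$ be the unique minimiser of $\|\Delta\psi\|_{L^2(\kappa)}$ over $\mathcal S$. As $\beta\to0$,
\[
\psi_\beta\to\psi_0\quad\text{strongly in }H^2_0(\kappa),\qquad\|\bm u_\beta-\bm u\|_E=o(\beta^{1/2}).
\]
\end{theorem}

\begin{proof}
The inequalities defining $\mathcal S$ are satisfied by $\psi^\star$ in $O$, and by $0$ outside $P_1\cup P_2$. Near any other point they are satisfied by a suitable constant, thanks to (H1). A partition of unity and Lemma~\ref{lem:mean} give an element of $\mathcal S$.

Since $\bm u_\beta\in\vec{\bm U}$ and the pair $(\bm u,\psi_0)$ is admissible,
\begin{equation}\label{eq:tikhonov}
\|\bm u_\beta-\bm u\|_E^2\le2\big(E(\bm u_\beta)-E(\bm u)\big)\le\eps^3\big(\|\Delta\psi_0\|_{L^2}^2-\|\Delta\psi_\beta\|_{L^2}^2\big).
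\end{equation}
Hence $\bm u_\beta\to\bm u$ and $\|\Delta\psi_\beta\|_{L^2}\le\|\Delta\psi_0\|_{L^2}$. Every weak cluster point of $\psi_\beta$ belongs to $\mathcal S$, and therefore equals $\psi_0$. The norms converge as well, so the convergence is strong. The right-hand side of~\eqref{eq:tikhonov} is then $o(\eps^3)$.
\end{proof}

\section{Behaviour of the Limit Interface at the Contact Line}\label{sec:structure}

In Sections~\ref{sec:structure}--\ref{sec:main}, the contact is regular and $\psi^\star$ is given by Lemma~\ref{lem:mean}$(b)$. The function $\psi_0$ solves a biharmonic problem with two obstacles that meet along $\Sigma$. We first show that it touches neither obstacle just outside $\Sigma$.

\begin{lemma}\label{lem:collar}
There exists $\eta>0$ such that
\begin{equation}\label{eq:collar}
Y_1-\psi_0\ge c|d|^{3/2}\quad\text{and}\quad\psi_0-Y_2\ge c|d|^{3/2}\qquad\text{for }-\eta\le d\le0 .
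\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma:=1/\sqrt3$ and $\phi_0:=\psi_0-\psi^\star$, which vanishes in $D$. Since $1+\sigma>3/2$, by (R2) it suffices to prove that $|\phi_0|\le C|d|^{1+\sigma}$ near $\Sigma$. We argue in two steps.

$(i)$ \emph{A weighted inequality.} Let $(r,\vartheta)$ be polar coordinates. Let $v\in H^2$ have compact support in the open sector $\{r>0,\ 0<\vartheta<2\pi/\sqrt3\}$, whose opening exceeds $\pi$. Write $v=r^{1+\sigma}F(t,\vartheta)$ with $t=\log r$. Then
\[
\Delta v=r^{\sigma-1}\big((\partial_t+1+\sigma)^2+\partial_\vartheta^2\big)F,\qquad\Delta(r^{-2\sigma}v)=r^{-\sigma-1}\big((\partial_t+1-\sigma)^2+\partial_\vartheta^2\big)F .
\]
Multiply these identities and integrate by parts. The coefficient of $F_t^2$ is $2-6\sigma^2=0$, and we are left with
\[
\int\Delta v\,\Delta(r^{-2\sigma}v)\dd\xi=\iint\Big((F_{tt}+F_{\vartheta\vartheta})^2-\frac83F_\vartheta^2+\frac49F^2\Big)\dd t\dd\vartheta .
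\]
The function $F_\vartheta(t,\cdot)$ has mean zero and extends with period $2\pi/\sqrt3$. Wirtinger's inequality gives $3\iint F_\vartheta^2\le\iint F_{\vartheta\vartheta}^2\le\iint(F_{tt}+F_{\vartheta\vartheta})^2$. Therefore
\begin{equation}\label{eq:weighted}
\int\Delta v\,\Delta(r^{-2\sigma}v)\dd\xi\ge c\|F\|_{H^2(\R^2)}^2,\qquad\|r^\sigma\Delta(r^{-2\sigma}v)\|_{L^2}\le C\|F\|_{H^2(\R^2)} .
\end{equation}

$(ii)$ \emph{Application to $\phi_0$.} Let $\xi_0\in\Sigma$, and place the pole of the coordinates at $\xi_0-\delta n(\xi_0)\in D$. There is $r_0>0$, independent of $\xi_0$, such that for $0<\delta<r_0/2$ the set $B(\xi_0,2r_0)\setminus D$ lies in $O$ and in a sector as in $(i)$. Let $\chi\in\mathcal D(B(\xi_0,2r_0))$ be a cut-off equal to one on $B_0:=B(\xi_0,r_0)$, and let $v:=\chi\phi_0$.

For small $\tau>0$, the function $\psi_0-\tau\chi^2r^{-2\sigma}\phi_0$ is at each point a convex combination of $\psi_0$ and $\psi^\star$. It thus belongs to $\mathcal S$, and the minimality of $\psi_0$ gives
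\[
\int(\Delta\phi_0+\Delta\psi^\star)\,\Delta(\chi r^{-2\sigma}v)\dd\xi\le0 .
\]
Outside $B_0$ we have $r\ge r_0/2$, so the integrals over that region are bounded independently of $\delta$. By~\eqref{eq:weighted},
\[
c\|F\|_{H^2}^2\le C+C\|r^{-\sigma}\Delta\psi^\star\|_{L^2(B_0)}\|F\|_{H^2}.
\]
Now $\Delta\psi^\star\in H^{3/4}_{\rm loc}\subset L^8_{\rm loc}$ and $8\sigma/3<2$. By H\"older's inequality, the weighted norm of $\Delta\psi^\star$ is bounded uniformly in $\xi_0$ and $\delta$. Hence $\|F\|_{L^\infty}\le C\|F\|_{H^2}\le C$. Letting $\delta\to0$ gives $|\phi_0(\xi)|\le C|\xi-\xi_0|^{1+\sigma}$ in $B_0$.
\end{proof}

We take $\eta$ so small that the coordinates $(s,d)$ are valid on $\{|d|\le\eta\}\subset O$.

\begin{lemma}\label{lem:variation}
The function $\Delta\psi_0$ has smooth traces on both sides of $\Sigma$. Let
\[
M:=(\Delta\psi_0)|_{d=0^+}-(\Delta\psi_0)|_{d=0^-}\in\mathcal C^\infty(\Sigma).
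\]
There exist finite non-negative measures $\rho_\alpha$, carried by the compact sets $\{\xi\in P_\alpha\setminus\Lambda;\ \psi_0(\xi)=Y_\alpha(\xi)\}$, and a linear form $N$ with $|N(\phi)|\le C\|\phi\|_{H^{5/4}(D)}$, such that
\begin{equation}\label{eq:variation}
\int_\kappa\Delta\psi_0\,\Delta\phi\dd\xi=\int_\Sigma M\,\partial_n\phi\dd s+N(\phi)-\int\phi\dd\rho_1+\int\phi\dd\rho_2\quad\text{for all }\phi\in H_0^2(\kappa).
\end{equation}
\end{lemma}

\begin{proof}
The two sets in the statement are disjoint, and they are compact by~\eqref{eq:collar}. One-sided variations show that $\Delta^2\psi_0=\rho_2-\rho_1$ in $\kappa\setminus\Lambda$, with $\rho_\alpha$ as stated. In particular, $\psi_0$ is biharmonic in $\{-\eta<d<0\}$.

By Lemma~\ref{lem:mean}$(b)$, the traces of $\psi^\star$, $\partial_d\psi^\star$ and $\Delta\psi^\star$ on $\Sigma$ are smooth. The first two are the Dirichlet data of $\psi_0$. Hence $\psi_0$ is smooth up to $\Sigma$ from outside. In $D$ we have $\Delta\psi_0=\Delta\psi^\star=w_0+w_1$, where $w_1\in\mathcal C^\infty(\overline D)$ and $w_0\in H^{3/4}(D)$ has zero trace. The extension of $w_0$ by zero belongs to $H^{3/4}(\R^2)$, so that $|\int_Dw_0\Delta\phi|\le C\|\phi\|_{H^{5/4}(D)}$.

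Now apply Green's formula to $w_1$ in $D$, and to $\Delta\psi_0$ in the outer collar after a cut-off. The terms containing $\partial_n\phi$ add up to $\int_\Sigma M\partial_n\phi$. The other terms on $\overline D$ are bounded by $C\|\phi\|_{L^\infty(D)}\le C\|\phi\|_{H^{5/4}(D)}$.
\end{proof}

\section{The Cell Problem}\label{sec:cell}

The first term on the right of~\eqref{eq:variation} is a bending moment applied along $\Sigma$. The response to this moment is governed by a one-dimensional problem. Set $|\Phi|_{1/2}^2:=\frac1{2\pi}\int_\R|\zeta||\widehat\Phi(\zeta)|^2\dd\zeta$. This seminorm is invariant under dilations.

For $\Theta\in L^2(\R)$ vanishing on $(-\infty,0)$, write $\dot\Theta:=\Theta'-\delta_0$, where $\delta_0$ is the Dirac mass. Let $\mathcal T$ be the set of such $\Theta$ for which $\dot\Theta\in H^{1/2}(\R)$. Let $\mathcal T_0\subset\mathcal T$ consist of those that are smooth on $(0,\infty)$, equal to one for small $t>0$, and zero for large $t$. The set $\mathcal T$ is an affine space over the $H^{3/2}(\R)$ functions supported in $[0,\infty)$. By translation, truncation and mollification, $\mathcal T_0$ is dense in it. Define
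\[
\mathcal E(\Phi):=\int_0^\infty|\Phi''|^2\dd t+|\Phi|_{1/2}^2\quad(\Phi\in\mathcal D(\R)),\qquad\mathcal Q(\Theta):=\int_0^\infty\Theta^2\dd t+|\dot\Theta|_{1/2}^2\quad(\Theta\in\mathcal T).
\]

\begin{lemma}\label{lem:cell}
The functional $\mathcal Q$ has a unique minimiser $\Theta_*$ in $\mathcal T$, and
\[
\int_0^\infty\Theta_*^2\dd t=\frac4{3\sqrt3},\qquad|\dot\Theta_*|_{1/2}^2=\frac2{3\sqrt3},\qquad\inf_{\Phi\in\mathcal D(\R)}\Big(\frac12\mathcal E(\Phi)-\Phi'(0)\Big)=-\frac12\mathcal Q(\Theta_*)=-\frac1{\sqrt3}.
\]
\end{lemma}

\begin{proof}
$(i)$ \emph{Wiener--Hopf factorisation.} For $\operatorname{Re}z>0$, let
\[
W(z):=\exp\Big(\frac z{2\pi}\int_\R\frac{\log(1+|\zeta|^3)}{z^2+\zeta^2}\dd\zeta\Big).
\]
The function $z^{-1}\log W(z)$ is a Cauchy integral of the decaying Lipschitz function $\zeta^{-1}\log(1+|\zeta|^3)$. It therefore extends continuously to $\{\operatorname{Re}z\ge0\}$. Moreover, $\log|W|$ is the Poisson integral of $\frac12\log(1+|\zeta|^3)$. Hence
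\[
|W(i\zeta)|^2=1+|\zeta|^3,\qquad1\le|W(z)|\le C|1+z|^{3/2}.
\]
It follows that $(1-1/W(z))/z$ is bounded by $C/(1+|z|)$. By the Paley--Wiener theorem, it is the Laplace transform of a real function $\Theta_*\in L^2(0,\infty)$. The Fourier transform of $\dot\Theta_*$ is $-1/W(i\zeta)$. Thus $\Theta_*\in\mathcal T$, and
\[
|\dot\Theta_*|_{1/2}^2=\frac1\pi\int_0^\infty\frac{\zeta}{1+\zeta^3}\dd\zeta=\frac2{3\sqrt3}.
\]

$(ii)$ \emph{Minimality.} Since $1+|\zeta|^3=W\overline W$ on the imaginary axis, the derivative of $\mathcal Q$ at $\Theta_*$ in a direction $\varphi\in\mathcal D(0,\infty)$ equals
\[
\frac1\pi\operatorname{Re}\int_\R\frac{W(i\zeta)-1}{i\zeta}\,\widehat\varphi(\zeta)\dd\zeta .
\]
The integrand is the boundary value of a holomorphic function that decays rapidly in the right half-plane. The integral therefore vanishes. By density and strict convexity, $\Theta_*$ is the unique minimiser. The function $l\mapsto\mathcal Q(\Theta_*(\cdot/l))=l\int\Theta_*^2+l^{-2}|\dot\Theta_*|_{1/2}^2$ is minimal at $l=1$, whence $\int\Theta_*^2=2|\dot\Theta_*|_{1/2}^2$.

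$(iii)$ \emph{Duality.} The infimum in the statement equals $-C_*/2$, where $C_*:=\sup\Phi'(0)^2/\mathcal E(\Phi)$. The identity $\Phi'(0)=-\int\Theta_*\Phi''-\int\dot\Theta_*\Phi'$ shows that $C_*\le\mathcal Q(\Theta_*)$. Conversely, the Hahn--Banach and Riesz theorems provide $\Theta\in L^2(0,\infty)$ and $e\in L^2(\R)$ such that $\|\Theta\|_{L^2}^2+\|e\|_{L^2}^2=C_*$ and
\[
\Phi'(0)=-\int_0^\infty\Theta\,\Phi''\dd t+\int_\R e\,(-\partial_t^2)^{1/4}\Phi\dd t\quad\text{for all }\Phi\in\mathcal D(\R).
\]
Extending $\Theta$ by zero, this means that $(\dot\Theta)'=(-\partial_t^2)^{1/4}e$. The Fourier transform $i\zeta\widehat\Theta-1$ of $\dot\Theta$ is locally square integrable. Hence $\Theta\in\mathcal T$ and $|\dot\Theta|_{1/2}=\|e\|_{L^2}$, so that $C_*=\mathcal Q(\Theta)\ge\mathcal Q(\Theta_*)$.
\end{proof}

The next lemma connects the cell problem with the elastic bodies.

\begin{lemma}\label{lem:conc}
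Let $L$ be an operator of order one on $O$ whose principal symbol $\sigma_L$ is real and even in $\zeta$. Let $Q\in\mathcal D(\Sigma\times\R)$ and $Q_\eps:=Q(s,d/\eps)$. Then
\[
\lim_{\eps\to0}\langle LQ_\eps,Q_\eps\rangle=\int_\Sigma\sigma_L(s,n(s))\,|Q(s,\cdot)|_{1/2}^2\dd s .
\]
\end{lemma}

\begin{proof}
We work on the cylinder $\Sigma\times\R$, and absorb into $L$ the Jacobian of the coordinates, which equals one on $\Sigma$. The principal symbol of $L-\sigma_L(s,n(s))(1-\partial_s^2-\partial_d^2)^{1/2}$ vanishes where both $d$ and the variable dual to $s$ vanish. Near $\Sigma$, this operator can thus be written as $L_1d+L_2\partial_s+L_3$, with $L_1$ of order one and $L_2,L_3$ of order zero. Moreover,
\[
\|Q_\eps\|_{L^2}+\|\partial_sQ_\eps\|_{L^2}+\|d\,Q_\eps\|_{H^1}\le C\eps^{1/2}.
\]
Up to an error $O(\eps)$, we may therefore replace $L$ first by $\sigma_L(s,n(s))(1-\partial_s^2-\partial_d^2)^{1/2}$, and then by $\sigma_L(s,n(s))(-\partial_d^2)^{1/2}$. For the last operator, the formula holds for every $\eps$.
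\end{proof}

\section{The Contact Line Energy and the Exact Rate of Convergence}\label{sec:main}

On $\Sigma$, we write $k_\alpha(s):=k_\alpha(s,n(s))$, so that $\ell_\alpha^2=|\partial_sh_\alpha|^2$ in~\eqref{eq:k}. We set
\[
k:=k_1+k_2,\qquad I:=\int_\Sigma k^{-1/3}M^2\dd s .
\]
The limit interface may touch one of the bodies far from the contact zone, where nothing but continuity has been assumed so far. For the lower bound we need slightly more at such points.
\begin{itemize}
\item[(H4)] There is $\tau\in(\frac12,1)$ such that $y_\alpha$ is of class $\mathcal C^{0,\tau}$ near every point of $\overline\Oa$ that does not lie over $O$ and at which $y_\alpha=\psi_0$.
\end{itemize}
This holds if there is no such point. It also holds if, near each of them, the boundary and the load are smooth and the boundary condition does not change type.

For $(\bm z,m)\in\bm V\times L^2(\kappa)$, let $\tn{(\bm z,m)}^2:=\|\bm z\|_E^2+\eps^3\|m\|_{L^2}^2$. By~\eqref{eq:equil},
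\begin{equation}\label{eq:R}
\begin{aligned}
\mathcal R(\bm z,\phi)&:=\mathcal J_\beta(\bm u+\bm z,\psi_0+\phi)-\mathcal J_\beta(\bm u,\psi_0)\\
&=\frac12\tn{(\bm z,\Delta\phi)}^2+\int_Dp\,\gamma\bm z\dd\xi+\eps^3\int_\kappa\Delta\psi_0\,\Delta\phi\dd\xi .
\end{aligned}
\end{equation}
Let $\mathcal R_\beta:=\mathcal R(\bm u_\beta-\bm u,\psi_\beta-\psi_0)\le0$. We bound this quantity from above and from below in two lemmas.

\begin{lemma}\label{lem:upper}
We have $\limsup_{\beta\to0}\eps^{-4}\mathcal R_\beta\le-I/\sqrt3$.
\end{lemma}

\begin{proof}
Fix $\Phi\in\mathcal D(\R)$, and let $\phi_\eps:=\eps^2Mk^{-2/3}\Phi(k^{1/3}d/\eps)$. This function is supported in $\{|d|\le C\eps\}$, and
\begin{equation}\label{eq:sobolev}
\|\phi_\eps\|_{H^t}\le C_t\,\eps^{5/2-t}\quad\text{for every }t\ge0 .
\end{equation}
We move both faces by $\phi_\eps$. The interface follows them over $D$, and leaves them tangentially outside.

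$(i)$ \emph{The displacements.} Let $L_\alpha$ be a real parametrix of $G_\alpha$, so that $G_\alpha L_\alpha=\mathrm{Id}+R_\alpha$ with $R_\alpha$ smoothing. Choose its kernel so close to the diagonal that $q_\alpha:=L_\alpha\phi_\eps$ is supported in $\{|d|\le\eta/2\}$. Let $\chi_\alpha$ be a cut-off on $\overline\Oa$ equal to one near the part of the face over $\{|d|\le\eta/2\}$. We take it supported over $\{|d|<\eta\}$, in a thin neighbourhood of the face. Define
\[
\bm z^{(\alpha)}:=\chi_\alpha\big(\bm w_\alpha[q_\alpha]-(R_\alpha\phi_\eps)\bm e_3\big),\qquad\text{so that}\qquad\gamma_1\bm z=\gamma_2\bm z=\phi_\eps .
\]
We have $R_\alpha\phi_\eps=O(\eps^{5/2})$ in $\mathcal C^1_{\rm loc}(O)$. By local elliptic regularity and~\eqref{eq:sobolev},
\[
\|\chi_\alpha\bm w_\alpha[q_\alpha]\|_{H^{11/4}}\le C\|q_\alpha\|_{H^{5/4}}\le C\eps^{1/4}.
\]
Hence $\bm z\to\bm0$ in $\mathcal C^1$.

By~\eqref{eq:sobolev}, $\eps^{-2}\phi_\eps\rightharpoonup0$ in $H^{1/2}$. Thus $\eps^{-2}\bm w_\alpha[q_\alpha]$ tends to zero weakly in $\bm H^1$ and strongly in $\bm L^2$, and the terms containing $\nabla\chi_\alpha$ are negligible. Since $L_\alpha$ has principal symbol $k_\alpha|\zeta|$, Lemma~\ref{lem:conc} gives
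\begin{equation}\label{eq:upperz}
\|\bm z\|_E^2\le\sum_\alpha\langle L_\alpha\phi_\eps,\phi_\eps\rangle+o(\eps^4)=\eps^4I\,|\Phi|_{1/2}^2+o(\eps^4).
\end{equation}

$(ii)$ \emph{The interface.} Let $\chi\in\mathcal D(-\eta,\eta)$ be a cut-off equal to one near $0$. Define $\phi\in H_0^2(\kappa)$ by
\[
\phi:=\phi_\eps\quad\text{in }D,\qquad\phi:=\chi(d)\big(\phi_\eps(s,0)+d\,\partial_d\phi_\eps(s,0)\big)\quad\text{outside }D .
\]
On $\Sigma$, the function $\phi-\phi_\eps$ vanishes together with its derivative in $d$. For $d<0$, its first derivative in $d$ is $O(\eps)$ and its second is $O(1)$. Therefore
\[
|\phi-\phi_\eps|\le C\min\{\eps|d|,d^2\}\le C\eps^{1/2}|d|^{3/2}.
\]
By~\eqref{eq:collar}, we have $Y_2+\phi_\eps\le\psi_0+\phi\le Y_1+\phi_\eps$ in $O$ for small $\eps$. By (H3) and $(i)$, the new heights are still increasing along the fibres over $O$. Nothing has been changed elsewhere. Hence $(\bm u+\bm z,\psi_0+\phi)$ is admissible.

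$(iii)$ \emph{The cost.} We have $\Delta\phi=M\Phi''(k^{1/3}d/\eps)+O(\eps)$ in $D$, and $\Delta\phi=O(\eps)$ outside. Consequently,
\[
\|\Delta\phi\|_{L^2}^2=\eps I\int_0^\infty|\Phi''|^2\dd t+o(\eps),\qquad\int_\Sigma M\partial_n\phi\dd s=-\eps I\,\Phi'(0).
\]
Moreover, $N(\phi)=O(\eps^{5/4})$ by~\eqref{eq:sobolev}, $\gamma\bm z=0$, and $\phi$ vanishes on the supports of $\rho_1$ and $\rho_2$. From~\eqref{eq:variation}, \eqref{eq:R} and~\eqref{eq:upperz} we obtain
\[
\mathcal R_\beta\le\mathcal R(\bm z,\phi)\le\eps^4I\big(\tfrac12\mathcal E(\Phi)-\Phi'(0)\big)+o(\eps^4).
\]
It remains to take the infimum over $\Phi$ and to use Lemma~\ref{lem:cell}.
\end{proof}

For $\Theta\in\mathcal T$, define $m_\Theta:=-M\,\Theta(k^{1/3}d/\eps)$ in $\{0<d<\eta\}$, and $m_\Theta:=0$ elsewhere. The lower bound rests on a comparison of forces. Those generated by the layer are of order $\eps$, while the pressure where they act is at least of order $\eps^{1/2}$.

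\begin{lemma}\label{lem:lower}
Assume \textup{(H4)}, and let $\Theta\in\mathcal T_0$. There exist fields $\bm Z\in\bm V$, depending on $\eps$, such that $\|\bm Z\|_E^2=\eps^4I|\dot\Theta|_{1/2}^2+o(\eps^4)$ and
\begin{equation}\label{eq:lower}
\mathcal R_\beta\ge\frac12\tn{(\bm u_\beta-\bm u-\bm Z,\ \Delta\psi_\beta-\Delta\psi_0-m_\Theta)}^2-\frac{\eps^4}2I\,\mathcal Q(\Theta)-o(\eps^4).
\end{equation}
\end{lemma}

\begin{proof}
Write $\bm z:=\bm u_\beta-\bm u$, $\phi:=\psi_\beta-\psi_0$, $m:=m_\Theta$ and $\mathcal N:=\tn{(\bm z,\Delta\phi)}$. Since $Y_1=\psi_0=Y_2$ in $D$, admissibility implies
\begin{equation}\label{eq:sandwich}
\gamma_2\bm z\le\phi\le\gamma_1\bm z\quad\text{a.e.\ in }D .
\end{equation}
We estimate the terms of~\eqref{eq:variation} in turn.

$(i)$ \emph{The lower order terms.} By~\eqref{eq:sandwich}, $\|\phi\|_{L^2(D)}\le C\mathcal N$. Also, $\|\phi\|_{H^2}\le C\eps^{-3/2}\mathcal N$. Interpolation gives
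\begin{equation}\label{eq:lot}
\eps^3\|\phi\|_{H^{5/4}(D)}\le C\eps^{3-15/16}\mathcal N=o(\eps^2)\mathcal N .
\end{equation}

$(ii)$ \emph{The reactions away from $\Lambda$.} Let $\xi_0\in\operatorname{supp}\rho_1$, and choose $x_0\in\overline{\Omega^{(1)}}$ over $\xi_0$ with $y_1(x_0)=\psi_0(\xi_0)$. If $\xi_0\in O$, then $x_0$ lies on the face and away from the support of $p$, so $y_1$ is smooth near $x_0$. Otherwise (H4) applies. By compactness, $y_1$ is of class $\mathcal C^{0,\tau}$ near $x_0$, uniformly in $x_0$. The functions $\psi_0$ and $\phi$ are bounded in $H^2(\kappa)\subset\mathcal C^{0,\tau}(\overline\kappa)$.

Average the inequality $\phi\le y_1-\psi_0+z_3^{(1)}$ over $\Omega^{(1)}\cap B(x_0,r)$, whose volume is at least $cr^3$. Since $H^1\subset L^6$, we get
\[
\phi(\xi_0)\le Cr^\tau+Cr^{-1/2}\mathcal N .
\]
Take $r:=\eps^l$ with $1/\tau<l<2$, and argue in the same way for $\rho_2$. This yields
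\begin{equation}\label{eq:remote}
\eps^3\Big(-\int\phi\dd\rho_1+\int\phi\dd\rho_2\Big)\ge-o(\eps^4)-o(\eps^2)\mathcal N .
\end{equation}

$(iii)$ \emph{The moment along $\Sigma$.} For small $\eps$, the function $m$ is smooth on $\overline D$, with $m=-M$ and $\partial_nm=0$ on $\Sigma$. It is supported in a strip of width $C\eps$, in which $|\Delta m-\partial_d^2m|\le C/\eps$. Define
\[
q_\alpha:=-\eps^3\,\frac{k_\alpha}k\,\partial_d^2m\in\mathcal D(D),\qquad\bm Z^{(\alpha)}:=\bm w_\alpha[q_\alpha].
\]
Green's formula gives
\begin{equation}\label{eq:green}
\eps^3\int_\Sigma M\partial_n\phi\dd s=-\eps^3\int_Dm\,\Delta\phi\dd\xi-\int_D(q_1+q_2)\phi\dd\xi+O\big(\eps^3\|\phi\|_{L^\infty(D)}\big).
\end{equation}
We have $|q_\alpha|\le C\eps$, and $d\ge c\eps$ on the support of $q_\alpha$. By (R2), $|q_\alpha|\le p$ for small $\eps$. Hence, by~\eqref{eq:sandwich},
\begin{equation}\label{eq:dom}
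\int_Dp\,\gamma\bm z\dd\xi=\sum_\alpha\int_Dp\,|\phi-\gamma_\alpha\bm z|\dd\xi\ge\sum_\alpha\int_Dq_\alpha(\phi-\gamma_\alpha\bm z)\dd\xi=\int_D(q_1+q_2)\phi\dd\xi-\mathcal A(\bm Z,\bm z).
\end{equation}

$(iv)$ \emph{Conclusion.} Insert~\eqref{eq:variation} and~\eqref{eq:lot}--\eqref{eq:dom} into~\eqref{eq:R}. We obtain
\begin{equation}\label{eq:almost}
\mathcal R_\beta\ge\frac12\mathcal N^2-\mathcal A(\bm Z,\bm z)-\eps^3\int_\kappa m\,\Delta\phi\dd\xi-o(\eps^2)\mathcal N-o(\eps^4).
\end{equation}
Next, $q_\alpha=\eps^2\partial_dQ_\eps$, where $Q(s,t):=k_\alpha k^{-2/3}M\dot\Theta(k^{1/3}t)$. Apply Lemma~\ref{lem:conc} to $\partial_d^*G_\alpha\partial_d$, localised near $\Sigma$, whose principal symbol at $(s,n(s))$ is $1/k_\alpha$. Together with a change of variable for $m$, this gives
\[
\eps^{-4}\|\bm Z\|_E^2\to|\dot\Theta|_{1/2}^2\sum_\alpha\int_\Sigma k_\alpha k^{-4/3}M^2\dd s=I\,|\dot\Theta|_{1/2}^2,\qquad\eps^{-1}\|m\|_{L^2}^2\to I\int_0^\infty\Theta^2\dd t .
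\]
Thus $\tn{(\bm Z,m)}^2=\eps^4I\mathcal Q(\Theta)+o(\eps^4)$. Since $\mathcal R_\beta\le0$, inequality~\eqref{eq:almost} forces $\mathcal N=O(\eps^2)$. Completing the square in~\eqref{eq:almost} proves~\eqref{eq:lower}.
\end{proof}

\begin{theorem}\label{th:main}
Assume that \textup{(H1)--(H4)} hold and that the contact is regular. Let $\eps=(2a\beta)^{1/3}$ and $I=\int_\Sigma k^{-1/3}M^2\dd s$. Then the following properties hold as $\beta\to0$.
\begin{itemize}
\item[$(a)$] The minimal cost satisfies
\[
\mathcal J_\beta(\bm u_\beta,\psi_\beta)=E(\bm u)+\frac{\eps^3}2\|\Delta\psi_0\|_{L^2(\kappa)}^2-\frac I{\sqrt3}\,\eps^4+o(\eps^4).
\]
\item[$(b)$] The optimal states satisfy
\[
\|\bm u_\beta-\bm u\|_E^2=\frac{2I}{3\sqrt3}\,\eps^4+o(\eps^4).
\]
\item[$(c)$] The optimal interfaces have a boundary layer on the inner side of $\Sigma$, namely
\[
\|\Delta\psi_\beta-\Delta\psi_0-m_{\Theta_*}\|_{L^2(\kappa)}^2=o(\eps),\qquad\|\Delta\psi_\beta-\Delta\psi_0\|_{L^2(\kappa)}^2=\frac{4I}{3\sqrt3}\,\eps+o(\eps).
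\]
\item[$(d)$] With the universal constant $c_*:=\int_0^\infty|\Theta_*(t)-\Theta_*(t/2)|^2\dd t>0$, every $\varphi\in\mathcal C^0(\overline\kappa)$ satisfies
\[
\frac1\eps\int_\kappa\varphi\,|\Delta\psi_{8\beta}-\Delta\psi_\beta|^2\dd\xi\to c_*\int_\Sigma\varphi\,k^{-1/3}M^2\dd s .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Drop the square in~\eqref{eq:lower}, let $\beta\to0$, and then let $\Theta\in\mathcal T_0$ tend to $\Theta_*$. Together with Lemmas~\ref{lem:cell} and~\ref{lem:upper}, this proves $(a)$. Inserting $(a)$ into~\eqref{eq:lower} gives
\[
\limsup_{\beta\to0}\Big(\eps^{-4}\|\bm u_\beta-\bm u-\bm Z\|_E^2+\eps^{-1}\|\Delta\psi_\beta-\Delta\psi_0-m_\Theta\|_{L^2}^2\Big)\le I\big(\mathcal Q(\Theta)-\mathcal Q(\Theta_*)\big).
\]
We have $\eps^{-4}\|\bm Z\|_E^2\to I|\dot\Theta|_{1/2}^2$ and $\|m_\Theta-m_{\Theta_*}\|_{L^2}^2\le C\eps\|\Theta-\Theta_*\|_{L^2}^2$. Letting $\Theta\to\Theta_*$ again and using Lemma~\ref{lem:cell}, we obtain $(b)$ and $(c)$.

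Replacing $\beta$ by $8\beta$ doubles $\eps$. Hence $(d)$ follows from $(c)$ and the change of variable $t=k^{1/3}d/\eps$. Finally, $c_*>0$ because $\Theta_*$ and $\Theta_*(\cdot/2)$ have different $L^2$ norms.
\end{proof}

\section{Density of the Loads for which the Rate is Exact}\label{sec:dense}

In this section the faces are horizontal, that is, $h_1$ and $h_2$ are constant on $O$. We no longer assume that the contact is regular. The limit interface exists by Theorem~\ref{th:selection}, so (H4) is meaningful. We first show how to prescribe both the force on a face and its displacement, by means of a smooth body force.

\begin{lemma}\label{lem:forge}
Fix a compact set $K_0\subset O$. Let $q\in\mathcal C^{0,1/4}$ and $w$ be supported in $K_0$, with $w-G_\alpha q\in\mathcal C^\infty(O)$. There exist $\bm z\in\bm{\mathcal C}^1(\overline\Oa)$ and $\tilde{\bm f}\in\bm{\mathcal C}^\infty(\overline\Oa)$, supported over a fixed compact subset of $O$, such that
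\[
\gamma_\alpha\bm z=w,\qquad\mathcal A_\alpha(\bm z,\bm v)=\int_{\Oa}\tilde{\bm f}\cdot\bm v\dd x+\int q\,\gamma_\alpha\bm v\dd\xi\quad\text{for all }\bm v\in\bm V^{(\alpha)}.
\]
If $q\to0$ in $\mathcal C^{0,1/4}$ and $w-G_\alpha q\to0$ in $\mathcal C^\infty(O)$, then $\bm z\to\bm0$ in $\mathcal C^1$ and $\tilde{\bm f}\to\bm0$ in $\mathcal C^\infty$.
\end{lemma}

\begin{proof}
Let $\chi$ be a cut-off supported near the part of the face over $K_0$, and equal to one in a smaller neighbourhood of it. By the Schauder estimates, $\chi\bm w_\alpha[q]$ is of class $\mathcal C^1$. The field $\bm w_\alpha[q]$ is smooth on the support of $\nabla\chi$. Thus $\chi\bm w_\alpha[q]$ has a smooth body force, and its traction is $q\bm e_3$ plus a smooth, compactly supported term.

Add a smooth field supported near the face, with trace $\chi(w-G_\alpha q)\bm e_3$, whose normal derivative is chosen to cancel the unwanted traction. This is possible because the traction depends on the normal derivative through the invertible matrix $\operatorname{diag}(\mu_\alpha,\mu_\alpha,\lambda_\alpha+2\mu_\alpha)$. Each operation is linear and continuous in the stated topologies.
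\end{proof}

We shall use the following converse of Lemma~\ref{lem:pressure}. Suppose that a field $\bm u\in\vec{\bm U}$ satisfies~\eqref{eq:equil} with some $p\ge0$ supported where $h_1-h_2+\gamma\bm u=0$. Then $\bm u$ solves Problem $\mathcal P$. Indeed, for every $\bm v\in\vec{\bm U}$,
\[
\mathcal A(\bm u,\bm v-\bm u)-(\bm f,\bm v-\bm u)=\int p\,(h_1-h_2+\gamma\bm v)\dd\xi\ge0 .
\]

\begin{theorem}\label{th:dense}
Assume that the faces are horizontal, that \textup{(H1)--(H4)} hold, and that $p\not\equiv0$. Then there exist loads $\bm f_j$, with $\bm f_j^{(\alpha)}-\bm f^{(\alpha)}\to\bm0$ in $\bm{\mathcal C}^\infty(\overline\Oa)$, for each of which \textup{(H1)--(H4)} hold, the contact is regular, and $M$ has at most finitely many zeros.

For these loads, $\beta^{-2/3}\|\bm u_\beta-\bm u\|_E$ has a positive finite limit, and the support of the limit measure in Theorem~\ref{th:main}$(d)$ is the whole contact line.
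\end{theorem}

\begin{proof}
We make three successive perturbations, each of them arbitrarily small.

$(i)$ \emph{Reduction to the half-Laplacian.} We proceed as in~\cite{RS,Sch89}. Let $b:=k_1^{-1}+k_2^{-1}$ and $v_0:=b(-\Delta)^{-1/2}p$. This function is positive and continuous on $\R^2$, and vanishes at infinity. Let $\chi\in\mathcal D(O)$ be a cut-off equal to one near $\Lambda$. By Lemmas~\ref{lem:symbol} and~\ref{lem:pressure}, $\varphi:=\chi(v_0-g)$ belongs to $\mathcal D(\R^2)$. The function $v_0-\varphi=(1-\chi)v_0+\chi g$ is non-negative and vanishes exactly on $\Lambda$. Hence $v_0$ is the solution for $t=0$ of
\[
\min\{(-\Delta)^{1/2}v_t,\ v_t-\varphi+t\}=0\quad\text{in }\R^2,\qquad v_t\to0\quad\text{at infinity}.
\]
Let $p_t:=b^{-1}(-\Delta)^{1/2}v_t$ and $\Lambda_t:=\{v_t=\varphi-t\}$, for $t\in[0,1]$. We use three known results.
\begin{itemize}
\item The functions $v_t$ are bounded in $\mathcal C^{1,1/2}$ (cf.~\cite{CSS08}).
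\item For a.a.\ $t$, every point of $\partial\Lambda_t$ is regular, that is, has frequency $3/2$ (Theorem~1.1 in~\cite{CC}, with $n=2$ and $s=1/2$).
\item Near a regular point, $\Lambda_t$ is one side of a smooth curve. To leading order, locally uniformly along this curve, $v_t-\varphi+t$ is a positive multiple of $|d|^{3/2}$ outside $\Lambda_t$, and $p_t$ is a positive multiple of $d^{1/2}$ inside (Theorem~2 and Proposition~3.6 in~\cite{KRS}).
\end{itemize}
By comparison, $w_t:=v_t-v_0+t$ satisfies $0\le w_t\le t$. Therefore $\Lambda_t\subset\Lambda$ and, by interpolation, $p_t\to p$ in $\mathcal C^{0,1/4}$ as $t\to0$. In particular, $\Lambda_t\ne\emptyset$ for small $t$.

$(ii)$ \emph{A smooth contact line.} Apply Lemma~\ref{lem:forge} to the two bodies with the respective data
\[
(q,w)=\Big(p_t-p,\ \frac{\chi w_t}{bk_1}\Big)\quad\text{and}\quad(q,w)=-\Big(p_t-p,\ \frac{\chi w_t}{bk_2}\Big).
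\]
Since $w_t=b(-\Delta)^{-1/2}(p_t-p)+t$, Lemma~\ref{lem:symbol} shows that $w-G_\alpha q$ is smooth and tends to zero in $\mathcal C^\infty(O)$. Add the resulting fields to $\bm u$, and the resulting forces to $\bm f$.

For small $t$, (H3) persists. The new gap is $g+\chi w_t$. It equals $v_t-\varphi+t$ near $\Lambda$ and is positive elsewhere. Moreover,~\eqref{eq:equil} holds with $p_t$. By the converse stated above, the new field solves Problem $\mathcal P$ for the new loads, and (H1)--(H3) hold.

The envelopes have moved apart, and they converge uniformly to $Y_1$ and $Y_2$ as $t\to0$. The new set $\mathcal S$ thus contains the old one. As in the proof of Theorem~\ref{th:selection}, the new limit interface tends to $\psi_0$ in $H^2$, hence uniformly. The points concerned by (H4) can therefore accumulate only at the old ones, near which the displacement is unchanged. So (H4) persists too. Fix a small $t$ for which all of $\partial\Lambda_t$ is regular. Then (R1) holds, and so does (R2) near $\Sigma$.

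$(iii)$ \emph{A positive pressure.} The zeros of the new pressure in $D$ form a compact set. Choose a small non-negative $q_0\in\mathcal D(D)$ that is positive on this set. Apply Lemma~\ref{lem:forge} with $(q_0,0)$ to the first body and with $(-q_0,0)$ to the second. The envelopes are unchanged, and the contact is now regular.

$(iv)$ \emph{A non-degenerate jump.} From now on, the notation refers to the solution obtained in $(iii)$. Let $w:=\delta\chi(d)d^2$, where $\chi\in\mathcal D(-\eta,\eta)$ is a cut-off equal to one near $0$. Apply Lemma~\ref{lem:forge} with $(0,w)$ to both bodies. Both envelopes are shifted by $w$, while $p$ and $g$ are unchanged.

Let $\psi^\delta:=\psi_0+w\mathbf 1_D\in H_0^2(\kappa)$. By~\eqref{eq:collar}, this function separates the new envelopes if $|\delta|$ is small. If $\psi$ is another such interface, then $\phi:=\psi-\psi^\delta$ vanishes in $D$. It is non-positive on $\operatorname{supp}\rho_1$ and non-negative on $\operatorname{supp}\rho_2$. By~\eqref{eq:variation},
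\[
\int_\kappa\Delta\psi^\delta\,\Delta\phi\dd\xi=\int_\kappa\Delta\psi_0\,\Delta\phi\dd\xi\ge0 .
\]
Hence $\psi^\delta$ is the new limit interface, (H4) is unaffected, and the new jump is $M+2\delta$. By Sard's theorem, this function has at most finitely many zeros for a.a.\ $\delta$. The last assertion of the theorem follows from Theorem~\ref{th:main}.
\end{proof}

\begin{remark}
The assumptions of Theorem~\ref{th:dense}, and hence those of Theorem~\ref{th:main} with $I>0$, can be met. Consider the crossed bars
\[
\Omega^{(1)}=(-2,2)\times(-1,1)\times(\delta,1+\delta),\qquad\Omega^{(2)}=(-1,1)\times(-2,2)\times(-1-\delta,-\delta),
\]
clamped at their ends, and let $O$ be a disc with $O\subset\subset(-1,1)^2$. Choose a non-zero $q\in\mathcal D(O)$ with $q\ge0$, and a cut-off $w\in\mathcal D(O)$ equal to one on $\operatorname{supp}q$. Apply Lemma~\ref{lem:forge} with $(\delta q,-\delta w)$ and $(-\delta q,\delta w)$. For small $\delta$, this gives a $\mathcal C^1$ solution of Problem $\mathcal P$ with smooth loads, pressure $\delta q$ and gap $2\delta(1-w)$. It satisfies (H1)--(H4).\hfill$\blacksquare$
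\end{remark}

\section*{Conclusions and Commentary}

The Optimal Interface Method selects the least bent surface that separates the deformed bodies. For regular contact, the leading error is produced in a strip of width $(2a\beta/k)^{1/3}$ along the inner side of the contact line, where the jump of curvature of that surface is smoothed out. This strip fixes the rate $\beta^{2/3}$, and it makes the contact line visible from the interfaces alone.

The numerical benchmark in~\cite{LP} cannot display this effect. It concerns two scalar membranes whose exact gap is $r^4-r^6/2$, so that they touch at one point and exchange no force.

For curved faces, regularity of the contact remains an assumption in Theorem~\ref{th:main}, since we have proved its density only for horizontal faces. We do not know whether $\mathcal S$ is always non-empty when the faces are not matched and the coincidence set is irregular. Contact that reaches an edge of one of the bodies is excluded by (H1) and (H2).

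\end{document}
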